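# ON ERROR BOUNDS AND COLUMN-AND-CONSTRAINT GENERATION FOR ALMOST EVERY INEQUALITY-CONSTRAINED ROBUST BILEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust bilevel problems with an inequality-constrained wait-and-see follower, continuous data, compact variable sets, and no coupling constraints. We assume no convexity, smoothness, constraint qualification, or complete recourse. Instead, we perturb the follower by two scalars: we add $\lambda$ times the leader's objective to its objective and constraints, and we shift its right-hand sides by $\mu$. For almost every $(\lambda,\mu)$, there is a finite $\kappa$ such that, for all $\gamma>0$, solving the follower problem up to tolerance $\gamma$ changes the optimal value by at most $\sqrt{\kappa\gamma}$. The tail of $\kappa$ is bounded independently of all dimensions, and the exponents are optimal. We then give a column-and-constraint generation algorithm whose subproblems are solved globally but inexactly. For almost every perturbed instance, it finitely proves infeasibility or returns an exactly feasible $\varepsilon$-optimal decision. Equality constraints behave differently. Using the Hopf fibration, we construct a second stage with three quadratic equations for which every $C^2$-small perturbation leaves exactly one feasible first-stage decision.

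*Key words and phrases.* Column-and-constraint generation, Two-stage robust optimization, Robust bilevel optimization, Error bounds, Smoothed analysis.

## 1. INTRODUCTION

In robust bilevel optimization with a wait-and-see follower, a leader commits to a decision $x$, a scenario $u$ is observed, and a follower reacts optimally. The leader solves

$$\inf_{x\in X}\ \sup_{u\in U}\ \inf_{y\in Y(x,u)} f(x,y,u), \tag{1}$$

where

$$Y(x,u):=\arg\min_{y\in\bar Y}\{h(x,y,u): g(x,y,u)\le 0\}. \tag{2}$$

The choice $h=f$ gives two-stage robust optimization with inequality-constrained recourse. A singleton $U$ gives deterministic bilevel optimization.

The standard method for Problem (1) is column-and-constraint generation (CCG), due to Zeng and Zhao (2013). It alternates between a master problem over finitely many scenarios and a separation problem that supplies a new scenario. Lefebvre and Thürauf (2026) apply it to linearly constrained followers. Lefebvre (2026) develops a general convergence theory, which yields two kinds of guarantees at finite termination. If $Y$ has a closed graph, the returned decision admits an *approximately* feasible second stage in every scenario. If $Y$ is also non-empty-valued and inner semicontinuous, a suitable separation problem gives a decision that is $\varepsilon$-optimal for the true problem. For (2), this regularity is established for convex followers under additional assumptions. Nonconvex recourse and error bounds are left as future work.

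The difference between the two guarantees is substantial. Beck et al. (2023) give a deterministic bilevel problem in which approximately feasible responses lead to arbitrarily wrong answers, unless the tolerance is doubly exponentially small in the dimension. For a nonconvex follower, the graph of $Y$ need not even be closed. Accordingly, global methods for nonconvex bilevel and existence-constrained problems rely on Slater-type or independence assumptions; see Mitsos et al. (2008), Wiesemann et al. (2013), and Djelassi and Mitsos (2021). Generic regularity is known in special settings, such as bimatrix games (von Stengel and Zamir 2010) and smooth bilevel problems with one leader variable (Jongen and Shikhman 2012; Ke et al. 2022). We are not aware of a quantitative result for merely continuous data, even without uncertainty.

We ask whether approximate guarantees can be turned into true ones for *almost every* instance. Our contributions are the following.

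- (i) For continuous data on compact sets and $0\le f\le1$, we prove an error bound after a random two-parameter perturbation of size $\sigma$. With probability at least $1-\delta$, a follower tolerance $\gamma$ changes the optimal value by $O(\sqrt{\gamma/(\sigma\delta)})$, simultaneously for all $\gamma$ (Theorem 1). The hidden constant is absolute. In particular, the optimistic and pessimistic values agree almost surely.
- (ii) In the same setting, we give a CCG algorithm that returns an exactly feasible $\varepsilon$-optimal decision or proves infeasibility. It terminates for every $\varepsilon$ if and only if the optimal value is continuous in the follower's data (Theorem 2). On the perturbed instance, a subproblem tolerance of order $\sigma\delta\varepsilon^2$ suffices with probability at least $1-\delta$.
- (iii) We show that exact feasibility cannot be obtained generically under equality constraints. On a $C^2$-open set of instances with three equations, the feasible set is a single point that moves with the data (Theorem 3).

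The probabilistic statements concern the perturbed instance. Proposition 1 shows why: for an unstable instance, approximate data do not determine the optimal value.

Several ingredients are classical. Adding a multiple of the leader's objective to the follower's *objective* goes back to Molodtsov (1976); see also Loridan and Morgan (1996). Our additional step is to perturb the *constraints* in the same way, which makes the optimal value monotone in a certain sense along a family of lines. The probabilistic model is that of smoothed analysis (Spielman and Teng 2004). The algorithm combines a threshold reformulation in the spirit of Tsoukalas et al. (2009) with the right-hand-side restriction of Mitsos (2011).

## 2. PRELIMINARIES

The following is assumed in Sections 2–5.

**Standing Assumption.** *The sets $X\subseteq\mathbb R^{n_x}$, $U\subseteq\mathbb R^{n_u}$, and $\bar Y\subseteq\mathbb R^{n_y}$ are non-empty and compact. The functions $f,g,h:X\times\bar Y\times U\to\mathbb R$ are continuous, and $0\le f\le 1$.*

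The bound on $f$ is a normalization. Several constraints are modeled by $g=\max_i g_i$. Integrality conditions, and any closed constraints on $y$ alone, can be placed in $\bar Y$. As in Lefebvre (2026, Section 7), the leader imposes no coupling constraints on $y$. When $(x,u)$ is fixed, we write $f(y)$, $g(y)$, and $h(y)$.

It is convenient to represent infeasibility by the value $2$ instead of $\infty$. With $\min\emptyset:=2$, let

$$Q(x,u):=\min_{y\in Y(x,u)}f(y),\qquad v:=\inf_{x\in X}\sup_{u\in U}Q(x,u).$$

Thus, $v\in[0,1]$ if Problem (1) is feasible, and $v=2$ otherwise. The infimum need not be attained.

**Definition 1 (Approximate Response).** *Let $\gamma\ge0$. The set $Y_\gamma(x,u)$ consists of all $y\in\bar Y$ such that*

$$g(y)\le\gamma\qquad\text{and}\qquad h(y)\le h(z)+2\gamma\quad\text{for all } z\in\bar Y \text{ with } g(z)<-\gamma .$$

This set is compact, grows with $\gamma$, and contains $Y(x,u)$.

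**Remark 1.** For points of $\bar Y$, Definition 1 covers the three tolerance notions of Lefebvre (2026, Section 6.1). It contains every point that violates the follower's constraints and optimality by at most $\gamma$. Next, let $g$ and $h$ be $L$-Lipschitz, and let $(x,y,u)$ be within distance $\gamma/L$ of a point $(x',y',u')$ with $y'\in Y(x',u')$. Every $z$ with $g(x,z,u)<-\gamma$ is then feasible at $(x',u')$, and $y\in Y_\gamma(x,u)$ follows. This covers graph and pointwise tolerance.

The best and worst outcomes under tolerance $\gamma$ are

$$Q^-_\gamma(x,u):=\min_{y\in Y_\gamma(x,u)}f(y),\qquad 
Q^+_\gamma(x,u):=\begin{cases}\max_{y\in Y_\gamma(x,u)}f(y)&\text{if }\min_{z\in\bar Y}g(z)<-\gamma,\\ 2&\text{otherwise.}\end{cases}$$

We set $v^\pm_\gamma:=\inf_x\sup_u Q^\pm_\gamma(x,u)$. The interval $[v_\gamma^-,v_\gamma^+]$ grows with $\gamma$ and contains $v$. It also contains the pessimistic value, in which $f$ is maximized over $Y(x,u)$ whenever this set is non-empty.

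**Definition 2 (Stability and Condition Number).** *Problem (1) is stable if $v^+_\gamma-v^-_\gamma\to0$ as $\gamma\downarrow0$. Its condition number is*

$$\kappa:=\sup_{\gamma>0}\frac{(v^+_\gamma-v^-_\gamma)^2}{\gamma}\in[0,\infty].$$

A finite condition number is therefore the same as an error bound

$$v^+_\gamma-v^-_\gamma\le\sqrt{\kappa\gamma}\qquad\text{for all }\gamma>0. \tag{3}$$

For $\gamma<1/\kappa$, this bound also implies that the tolerance does not affect whether the problem is feasible.

**Lemma 1.** *Let $\tilde g$ and $\tilde h$ be continuous and within $d$ of $g$ and $h$ in the supremum norm. Then, for all $\gamma\ge0$, the corresponding values satisfy*

$$v^-_{\gamma+d}\le\tilde v^-_\gamma\le\tilde v\le\tilde v^+_\gamma\le v^+_{\gamma+d}.$$

*Moreover, $\kappa$ is a lower semicontinuous function of $(g,h)$.*

*Proof.* Definition 1 gives $\tilde Y_\gamma\subseteq Y_{\gamma+d}$. Also, $\min g<-\gamma-d$ implies $\min\tilde g<-\gamma$. This proves the inequalities. Now let $(v_\gamma^+-v_\gamma^-)^2>K\gamma$ for some $\gamma>0$. Exchanging the two instances gives $\tilde v^+_{\gamma+d}-\tilde v^-_{\gamma+d}\ge v^+_\gamma-v^-_\gamma$. Hence, $\tilde\kappa>K$ for small $d$. $\square$

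## 3. A TWO-PARAMETER PERTURBATION

For ordinary recourse, relaxing the constraints can only help the decision maker. The optimal value is then monotone in the right-hand side, and hence continuous almost everywhere. This argument fails for a follower, who may use additional freedom against the leader. We therefore relax the constraints at points that the leader likes and tighten them elsewhere.

For $p=(\lambda,\mu)\in\mathbb R^2$, let

$$h_p:=h+\lambda f,\qquad g_p:=g+\lambda f-\mu. \tag{4}$$

If $g=\max_i g_i$, this perturbs each $g_i$ in the same way. We write $v(p)$, $v_\gamma^\pm(p)$, and $\kappa(p)$ for the instance with follower data $(g_p,h_p)$. A step from $p$ to $p'=p+s(1,\theta)$ gives

$$h_{p'}=h_p+sf,\qquad g_{p'}=g_p+s(f-\theta). \tag{5}$$

The next lemma shows that such a step turns one good approximate response into a guarantee on all approximate responses.

**Lemma 2 (Comparison).** *Let $p'=p+s(1,\theta)$ with $s>0$ and $\theta\in\mathbb R$. Let $a>0$ and $\gamma,\gamma'\ge0$ satisfy $sa>\gamma+\gamma'$. Then,*

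$$v^-_\gamma(p)<\theta-a\quad\Longrightarrow\quad v^+_{\gamma'}(p')\le\theta+a .$$

*Proof.* We may assume $\theta+a<2$. Choose $x\in X$ such that, for the instance $p$, we have $Q_\gamma^-(x,u)<\theta-a$ for all $u\in U$. Fix $u$. Then there is a $\gamma$-approximate response $y$ for $p$ with $f(y)<\theta-a$. By (5),

$$g_{p'}(y)<\gamma-sa<-\gamma'.$$

Thus, the first case in the definition of $Q^+_{\gamma'}$ applies to $p'$.

Suppose that $z$ is a $\gamma'$-approximate response for $p'$ with $f(z)>\theta+a$. Then (5) gives $g_p(z)<\gamma'-sa<-\gamma$. Applying Definition 1 to $y$ and to $z$, we obtain

$$h_p(y)\le h_p(z)+2\gamma,\qquad h_{p'}(z)\le h_{p'}(y)+2\gamma'.$$

Adding these inequalities yields $2sa<s(f(z)-f(y))\le2(\gamma+\gamma')$, a contradiction. Hence, $Q^+_{\gamma'}(x,u)\le\theta+a$ holds for $p'$ and every $u$. $\square$

Taking $\gamma=\gamma'=0$ and letting $a\downarrow0$ gives the monotonicity property

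$$v(p)<\theta\quad\Longrightarrow\quad v(p+s(1,\theta))\le\theta\quad\text{for all }s\ge0. \tag{6}$$

As a first consequence, the two parameters detect every instability.

**Proposition 1.** *The following statements are equivalent.*

- i. *Problem (1) is stable.*
- ii. *The optimal value is continuous at $(g,h)$ with respect to the supremum norm.*
- iii. *The function $p\mapsto v(p)$ is continuous at $p=0$.*

*Proof.* By Lemma 1, item i implies item ii, which clearly implies item iii. Assume item iii and let $v^\pm:=\lim_{\gamma\downarrow0}v^\pm_\gamma(0)$. Let $a,s>0$. For $\theta=v^-+2a$, Lemma 2 gives $v(s(1,\theta))\le v^-+3a$. For $\theta=v^+-2a$, its contrapositive gives $v(-s(1,\theta))\ge v^+-3a$. Letting $s\downarrow0$ and then $a\downarrow0$, we obtain $v^+\le v(0)\le v^-$. $\square$

## 4. THE ERROR BOUND

We now state the main result.

**Theorem 1 (Error bound).** *Let the standing assumption hold, let $\sigma>0$, and let $p$ be uniformly distributed on $[-\sigma,\sigma]^2$. Then, for every $K>0$,*

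$$\mathbb P[\kappa(p)>K]\le\frac{6000}{\sigma K}.$$

*In particular, $\kappa(p)<\infty$ for almost every $p\in\mathbb R^2$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$v^+_\gamma(p)-v^-_\gamma(p)\le 78\sqrt{\frac{\gamma}{\sigma\delta}}\qquad\text{for all }\gamma>0 .$$

By (6), along a line of slope $\theta$ the function $v$ crosses the level $\theta$ at most once. We show that a badly conditioned point forces many lines to make their crossing nearby. A Vitali-type selection, as in the proof of the Hardy–Littlewood maximal inequality, then treats all tolerances at once.

*Proof.* Let $B:=\{p\in[-\sigma,\sigma]^2:\kappa(p)>K\}$, which is measurable by Lemma 1. Set $\beta:=64/K$. We may assume $\beta\le\sigma$, since otherwise the claimed bound exceeds one. We identify $(\theta,\nu)\in\mathbb R^2$ with the line

$$P_{\theta,\nu}(r):=(r,\ \nu+r\theta),\qquad r\in\mathbb R.$$

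*Lines associated with a point of $B$.* Let $p=(\lambda,\mu)\in B$ and choose $\gamma>0$ with $(v^+_\gamma(p)-v^-_\gamma(p))^2>K\gamma$. Define $\theta_p$ and $a=a_p$ by

$$v^\pm_\gamma(p)=\theta_p\pm4a .$$

Then $0<a\le1/4$ and $\beta a^2>\gamma$. Consider the set of lines

$$W(p):=\{(\theta,\nu):|\theta-\theta_p|<a,\ \ \beta a^2<\mu-\nu-\lambda\theta<2\beta a^2\},$$

whose area is $2\beta a^3$. We claim that every $(\theta,\nu)\in W(p)$ satisfies

$$v(P_{\theta,\nu}(\lambda+\beta a))<\theta<v(P_{\theta,\nu}(\lambda-\beta a)). \tag{7}$$

Let $s:=\beta a$ and $d:=(\mu-\nu-\lambda\theta)/s$. Then $sa>\gamma$, $d\in(a,2a)$, and

$$P_{\theta,\nu}(\lambda+s)=p+s(1,\theta-d),\qquad P_{\theta,\nu}(\lambda-s)=p-s(1,\theta+d).$$

We have $v^-_\gamma(p)=\theta_p-4a<(\theta-d)-a$. Lemma 2 with tolerances $(\gamma,0)$ thus bounds the value at the first point by $\theta-d+a<\theta$.

Suppose that the value at the second point is at most $\theta$. It is then smaller than $(\theta+d)-a$. Lemma 2 with tolerances $(0,\gamma)$ gives $v^+_\gamma(p)\le\theta+d+a<\theta_p+4a$, a contradiction. This proves (7).

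*Points that share a line are close.* Let $p=(\lambda,\mu)$ and $p'=(\lambda',\mu')$ belong to $B$, and write $a=a_p$ and $a'=a_{p'}$. Suppose that $a'\le2a$ and $(\theta,\nu)\in W(p)\cap W(p')$. By (6), every point of this line with value above $\theta$ precedes every point with value below $\theta$. Applying (7) to both $p$ and $p'$ gives

$$|\lambda'-\lambda|<\beta(a+a')\le3\beta a. \tag{8}$$

The definitions of $W(p)$ and $W(p')$ give

$$-2\beta a^2<\mu'-\mu-(\lambda'-\lambda)\theta<7\beta a^2 .$$

Using (8) and $|\theta-\theta_p|<a$, we obtain

$$-5\beta a^2<\mu'-\mu-(\lambda'-\lambda)\theta_p<10\beta a^2. \tag{9}$$

Conditions (8) and (9) place $p'$ in a parallelogram that depends only on $p$. Its area is $90\beta^2a^3=45\beta\cdot\operatorname{area}(W(p))$.

*Selection.* All sets $W(p)$ lie in

$$\{(\theta,\nu):0\le\theta\le2,\ \ -(1+\theta)\sigma-\beta/8\le\nu\le(1+\theta)\sigma\},$$

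which has area $8\sigma+\beta/4$. For $j=2,3,\dots$ in turn, consider the points $p\in B$ with $a_p\in(2^{-j-1},2^{-j}]$. Select a maximal family of them whose sets $W(p)$ are pairwise disjoint and disjoint from all sets selected earlier. Each family is finite by the area bound.

By maximality, for every $p'\in B$ there is a selected $p$ with $a_{p'}\le2a_p$ and $W(p)\cap W(p')\ne\emptyset$. Hence, the parallelograms of the selected points cover $B$, and

$$\mathbb P[p\in B]\le\frac{45\beta\,(8\sigma+\beta/4)}{4\sigma^2}\le 90\cdot\frac{33}{32}\cdot\frac{\beta}{\sigma}=\frac{5940}{\sigma K}.$$

Letting $K\to\infty$ shows that $\kappa$ is finite almost everywhere. The last claim follows from (3) with $K=6000/(\sigma\delta)$. $\square$

Although the perturbation (4) is special, it stays inside the usual problem classes. This gives the following corollary.

**Corollary 1.** *Fix $X$, $U$, $\bar Y$, and a polynomial $f$ of degree at most $k$ that satisfy the standing assumption. For Lebesgue-almost every choice of polynomials $h,g_1,\dots,g_m$ of degree at most $k$, Problem (1) satisfies (3) with a finite $\kappa$. In particular, its optimistic and pessimistic values coincide.*

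*Proof.* By Lemma 1, the coefficient vectors with $\kappa=\infty$ form a Borel set $\mathcal B$. The perturbation (4) translates a coefficient vector $c$ to $c+Tp$ for a fixed linear map $T$. By Theorem 1, the set $\{p:c+Tp\in\mathcal B\}$ is null for every $c$. Fubini's theorem and translation invariance show that $\mathcal B$ is null. $\square$

The next examples show that both exponents in Theorem 1 are optimal and that the term $\lambda f$ is needed in the constraints.

**Example 1.** Let $X$ and $U$ be singletons, $f=y$, $g=-1$, and $\sigma\le1/4$.

First, let $\bar Y=[0,1]$ and $h=(y-1/2)^2$. For every $p\in[-\sigma,\sigma]^2$ and all small $\gamma$, we have $v^+_\gamma(p)-v^-_\gamma(p)=2\sqrt{2\gamma}$. Thus, the square root cannot be improved.

Second, let $\bar Y=\{0,1\}$ and $h=0$. Both points are approximate responses for $\gamma=|\lambda|/2$, so that $\kappa(p)\ge2/|\lambda|$. Hence, $\mathbb P[\kappa(p)>K]\ge2/(\sigma K)$ whenever $\sigma K\ge2$.

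**Example 2.** Let $U$ be a singleton, $X=[-1,1]$, $\bar Y=\{0,1\}$, $f=y$, $h=-y$, and $g=x-\mu$ with $|\mu|<1$. Then $v=1$. At $x=\mu$, however, $y=0$ is an approximate response for every $\gamma$, so that $v_\gamma^-=0$. This remains true after any small change of $h$. Perturbing only the follower's objective and right-hand side is therefore not enough.

## 5. THE CCG ALGORITHM AND ITS FINITE TERMINATION

Theorem 1 controls the optimal value. It does not say that a decision computed from approximate responses is good, or even feasible. To obtain such a decision, we use a separation value function whose sign carries exact information.

### 5.1. A Signed Separation Value Function

For a threshold $x_0\in\mathbb R$, let

$$\Psi(x_0,x,y,u):=\max\Big\{f(y)-x_0,\ \ g(y),\ \ \max_{z\in\bar Y}\min\big\{f(z)-x_0,\ -g(z),\ \tfrac12(h(y)-h(z))\big\}\Big\},$$

$$\Phi(x_0,x,u):=\min_{y\in\bar Y}\Psi(x_0,x,y,u).$$

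A negative value of $\Psi$ means that $y$ is feasible and meets the threshold, while every $z$ that misses the threshold is infeasible or worse than $y$ for the follower. Both functions are continuous, since all extrema are taken over fixed compact sets. If $f$, $g$, and $h$ change by at most $d$, then so does $\Phi$.

**Lemma 3.** *Let $(x,u)\in X\times U$, $x_0<2$, and $\gamma>0$. The following statements hold.*

- i. *If $Q(x,u)\le x_0$, then $\Phi(x_0,x,u)\le0$.*
- ii. *If $\Phi(x_0,x,u)<0$, then $Y(x,u)\ne\emptyset$ and $f(z)<x_0$ for all $z\in Y(x,u)$.*
- iii. *If $\Phi(x_0,x,u)\le\gamma$, then $Q^-_\gamma(x,u)\le x_0+\gamma$.*
- iv. *If $Q^+_\gamma(x,u)\le x_0-\gamma$, then $\Phi(x_0,x,u)\le-\gamma$.*

*Proof.* For item i, take $y\in Y(x,u)$ with $f(y)\le x_0$. Every $z$ satisfies $g(z)>0$ or $h(y)\le h(z)$. Hence, $\Psi\le0$ at $y$.

For item ii, take $y$ with $\Psi<0$. Then $g(y)<0$, so $Y(x,u)\ne\emptyset$. Any $z\in Y(x,u)$ satisfies $-g(z)\ge0$ and $h(y)-h(z)\ge0$. Since the inner minimum is negative, $f(z)<x_0$.

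For item iii, take $y$ with $\Psi\le\gamma$. Let $y'$ minimize $h$ over $\{z\in\bar Y:f(z)\le x_0+\gamma,\ g(z)\le\gamma\}$, a set that contains $y$. Let $z$ satisfy $g(z)<-\gamma$. If $f(z)\le x_0+\gamma$, then $h(y')\le h(z)$. Otherwise, $\Psi\le\gamma$ forces $h(y')\le h(y)\le h(z)+2\gamma$. Thus, $y'\in Y_\gamma(x,u)$.

For item iv, the set $\{z\in\bar Y:g(z)\le-\gamma\}$ is non-empty because $Q^+_\gamma(x,u)<2$. Let $y$ minimize $h$ over it. Then $y\in Y_\gamma(x,u)$, and so $f(y)-x_0\le-\gamma$. If $z$ satisfies $g(z)<\gamma$ and $h(z)<h(y)+2\gamma$, then $z\in Y_\gamma(x,u)$ as well, and $f(z)-x_0\le-\gamma$. Hence, $\Psi\le-\gamma$ at $y$. $\square$

### 5.2. The Algorithm

For a level $b\in\mathbb R$ and a finite set $S\subseteq U$, the master problem is

$$\min\{x_0:\ x_0\in[0,3/2],\ x\in X,\ y_u\in\bar Y,\ \Psi(x_0,x,y_u,u)\le b\ \text{ for all }u\in S\}. \tag{10}$$

The subproblems have to be solved globally, but only up to a tolerance $\gamma>0$, in the following sense.

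- A *master step* either proves that (10) is infeasible or returns $(x_0,x)\in[0,3/2]\times X$. In the latter case, $x_0$ is at most the optimal value of (10), which may be $\infty$, and $\Phi(x_0,x,u)\le b+\gamma$ for all $u\in S$.
- A *separation step* either returns $u\in U$ with $\Phi(x_0,x,u)\ge b+2\gamma$ or certifies that $\Phi(x_0,x,u)\le b+3\gamma$ for all $u\in U$.

**Algorithm 1** Two-sided CCG algorithm for Problem (1)

```
 1: Input: a non-empty finite set S ⊆ U and ε ∈ (0, 1/2).
 2: for γ = 1/8, 1/16, 1/32, ... do
 3:    (LB, ·) ← CCG(0, γ).
 4:    if LB = 2 then return "Problem (1) is infeasible."
 5:    (UB, x) ← CCG(−4γ, γ).
 6:    if UB − LB ≤ ε then return x.
 7: end for

 8: procedure CCG(b, γ)              (all calls share the set S)
 9:    Perform a master step. If it proves infeasibility, return (2, none).
10:    Perform a separation step at the master point (x₀, x).
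11:    if it returns a scenario u then add u to S and go to Line 9.
12:    return (x₀, x).
```

**Theorem 2 (Finite termination).** *Let the standing assumption hold. The following statements are true.*

- i. *Every call of the procedure is finite, and every infeasibility report is correct. If Algorithm 1 returns $x$, then, for all $u\in U$,*
$$Y(x,u)\ne\emptyset\qquad\text{and}\qquad f(x,y,u)\le v+\varepsilon\quad\text{for all }y\in Y(x,u).$$
- ii. *Algorithm 1 terminates for every $\varepsilon\in(0,1/2)$ if and only if Problem (1) is stable.*
- iii. *If $\kappa<\infty$, then Algorithm 1 only uses tolerances $\gamma\ge\gamma^*:=\varepsilon^2/(32\max\{\kappa,1\})$. If, in addition, $f$, $g$, and $h$ are Hölder continuous in $u$ with constant $L$ and exponent $\alpha$, uniformly in $(x,y)$, then the total number of generated scenarios is at most*
$$\big(2\operatorname{diam}(U)\,(L/\gamma^*)^{1/\alpha}+1\big)^{n_u}.$$

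Item i compares the *worst* optimal response to $x$ with the *optimistic* optimal value. The guarantee therefore holds however the follower breaks ties.

*Proof.* Whenever a scenario $u$ is added, every $u'$ already in $S$ satisfies

$$\Phi(x_0,x,u)-\Phi(x_0,x,u')\ge\gamma. \tag{11}$$

The function $\Phi$ is uniformly continuous on $[0,3/2]\times X\times U$. Thus, the scenarios generated in one call are uniformly separated. Since $U$ is compact, the call is finite.

Next, we show that

$$v^-_{3\gamma}-3\gamma\le\mathrm{LB}\le v\qquad\text{and}\qquad\mathrm{UB}\le v^+_{4\gamma}+4\gamma. \tag{12}$$

By Lemma 3.i, every feasible $x$ of Problem (1) is feasible for (10) with $b=0$ and $x_0=\sup_uQ(x,u)$. Hence, $\mathrm{LB}\le v$, and infeasibility reports are correct. If $\mathrm{LB}<2$, the last separation step and Lemma 3.iii give $v^-_{3\gamma}\le\mathrm{LB}+3\gamma$. This inequality is trivial if $\mathrm{LB}=2$.

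The bound on UB is trivial if $v^+_{4\gamma}=2$. Otherwise, consider any $x$ with $\sup_uQ^+_{4\gamma}(x,u)\le1$. By Lemma 3.iv, it is feasible for (10) with $b=-4\gamma$ and $x_0=\sup_uQ^+_{4\gamma}(x,u)+4\gamma\le3/2$. Taking the infimum over such $x$ completes the proof of (12).

Suppose that the algorithm stops in Line 6. Then $\mathrm{UB}\le3/2+\varepsilon<2$, so that $x$ is defined and

$$\Phi(\mathrm{UB},x,u)\le-\gamma\qquad\text{for all }u\in U. \tag{13}$$

Lemma 3.ii and $\mathrm{UB}\le\mathrm{LB}+\varepsilon\le v+\varepsilon$ now prove item i.

By (12), we have

$$\mathrm{UB}-\mathrm{LB}\le v^+_{4\gamma}-v^-_{4\gamma}+7\gamma. \tag{14}$$

Thus, stability implies termination.

Conversely, suppose that the algorithm terminates. Let $\tilde v$ be the optimal value for follower data within $d$ of $(g,h)$. For every $x_0\in[0,3/2]$ with $x_0<\mathrm{LB}$, the last master step at level $0$ and compactness of $X$ give

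$$\min_{x\in X}\max_{u\in S}\Phi(x_0,x,u)>0 .$$

This inequality persists for small $d$, and Lemma 3.i then gives $\tilde v\ge x_0$. If $\mathrm{LB}=2$, the choice $x_0=3/2$ shows that $\tilde v=2$ for small $d$. Otherwise, (13) and Lemma 3.ii give $\tilde v\le\mathrm{UB}$ for $d<\gamma$. In both cases, $v$ and all limit points of $\tilde v$ as $d\downarrow0$ lie in $[\mathrm{LB},\mathrm{LB}+\varepsilon]$. If this holds for every $\varepsilon$, the optimal value is continuous. Proposition 1 then gives item ii.

Finally, let $\kappa<\infty$. By (3) and (14), $\mathrm{UB}-\mathrm{LB}\le2\sqrt{\kappa\gamma}+7\gamma$. This is at most $\varepsilon$ once $\gamma\le2\gamma^*$, so no tolerance below $\gamma^*$ is used. Under the Hölder assumption, $\Phi$ is Hölder continuous in $u$ with the same constants. By (11), all generated scenarios are at pairwise distance at least $(\gamma^*/L)^{1/\alpha}$. The volume bound for packings, used as in Mutapcic and Boyd (2009) and Lefebvre (2026, Theorem 3), proves item iii. $\square$

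Combining Theorems 1 and 2 gives the next result.

**Corollary 2.** *Let the standing assumption hold, let $\sigma,\delta\in(0,1)$, and let $p$ be uniformly distributed on $[-\sigma,\sigma]^2$. Almost surely, Algorithm 1 applied to the instance $p$ terminates for every $\varepsilon\in(0,1/2)$, with the guarantees of Theorem 2.i. With probability at least $1-\delta$, it only uses tolerances*

$$\gamma\ge\frac{\sigma\delta\varepsilon^2}{2\cdot10^5}.$$

The subproblems thus need $O(\log(1/(\sigma\delta\varepsilon)))$ digits of accuracy, whatever the dimension. We make no claim on the time needed to solve them.

## 6. RECOURSE WITH EQUALITY CONSTRAINTS

Many second-stage problems contain nonlinear equations, such as the power flow models in Kuryatnikova et al. (2021). If an equation is written as two inequalities, the perturbation (4) does not preserve it. One may still hope that a generic perturbation of the equations themselves creates decisions that remain feasible under small data errors.

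For instance, let $u,y\in[-1,1]$. The equation $uy=x$ is solvable for all $u$ only if $x=0$. For $\eta>0$, however, the equation $uy+\eta y^2=x$ is solvable for all $u$ whenever $x\in[0,\eta]$. We show that such a repair is not always possible.

We write $y=(\zeta,\tau)\in\mathbb C\times\mathbb R\cong\mathbb R^3$ and $u=(w,c)\in\mathbb R^8$, where $w=(w_1,w_2,w_3)\in\mathbb R\times\mathbb C^2$ and $c\in\mathbb R\times\mathbb C$. For $x\in\mathbb R$, define the following maps with values in $\mathbb R\times\mathbb C\cong\mathbb R^3$:

$$q(y):=\big(|\zeta|^2-\tau^2,\ \tau\zeta+\tfrac12\bar\zeta^2\big),\qquad A(x,w)y:=\big(0,\ (w_1+ix)\zeta+w_2\bar\zeta+w_3\tau\big),$$

$$e(x,y,u):=q(y)+A(x,w)y-c .$$

**Theorem 3.** *Let $X=[-1,1]$ and let $U\subseteq\mathbb R^8$ be the closed Euclidean ball of radius $2$ around the origin. There exist a closed ball $\bar Y\subseteq\mathbb R^3$ and $\eta>0$ with the following property. For every $C^2$ map $\tilde e:\mathbb R^{12}\to\mathbb R^3$ with $\|\tilde e-e\|_{C^2(X\times\bar Y\times U)}<\eta$, the set*

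$$\{x\in X:\ \forall u\in U\ \exists y\in\bar Y,\ \tilde e(x,y,u)=0\}$$

*consists of exactly one point, which lies in the interior of $X$.*

A small translation of $\tilde e$ in $x$ moves this point. Hence, on an open set of instances, no method that knows the data only up to a positive tolerance can return a decision with guaranteed feasibility.

Arutyunov and Zhukovskiy (2016) show that surjectivity of a quadratic map can be destroyed by small perturbations. Franek and Krčál (2015) relate stable solvability of equations to homotopy theory. In Theorem 3, both solvability and its fragility persist under perturbation.

The proof uses the homogeneous quadratic map

$$H(y,x):=q(y)+A(x,0)y-(x^2,0)=\big(|\zeta|^2-|\tau+ix|^2,\ (\tau+ix)\zeta+\tfrac12\bar\zeta^2\big).$$

At a zero of $H$, we have $|\zeta|=|\tau+ix|$ and $|\tau+ix||\zeta|\le|\zeta|^2/2$. Thus, $H$ vanishes only at the origin. For some $c_H>0$, it follows that

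$$\|H(y,x)\|\ge c_H(\|y\|^2+x^2). \tag{15}$$

The same argument applies if the coefficient $\tfrac12$ is decreased to $0$. The resulting map is the Hopf map, up to linear changes of coordinates. By Hopf (1931), the map $H:\mathbb R^4\setminus\{0\}\to\mathbb R^3\setminus\{0\}$ is therefore not null-homotopic.

We call a continuous map $E:\mathbb R^3\to\mathbb R^3$ *admissible* if it has no zero and $\|E(y)-q(y)\|\le C(1+\|y\|)$ for some constant $C$. We write $E_0\sim E_1$ if the two maps are joined by a homotopy of admissible maps with a common constant. This is an equivalence relation.

**Lemma 4.** *The following statements hold.*

- i. *The admissible maps $H(\cdot,-1)$ and $H(\cdot,1)$ are not equivalent.*
- ii. *Let $E_0$ and $E_1$ be admissible $C^1$ maps. Suppose that there are a linear functional $\pi$ and a direction $k$ such that the derivatives of $\pi\circ E_0$ and $\pi\circ E_1$ along $k$ are bounded below by a positive constant. Then $E_0\sim E_1$.*

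*Proof.* Let $B_R$ denote the closed ball of radius $R$ around the origin. Suppose that $E(y,x)$, $x\in[-1,1]$, is an admissible homotopy from $H(\cdot,-1)$ to $H(\cdot,1)$. The maps $E$ and $H$ agree on both ends of the cylinder $B_R\times[-1,1]$. On its lateral boundary, both equal $q+O(R)$, while $\|q\|\ge c_HR^2$. For large $R$, they are thus homotopic on the boundary of the cylinder as maps into $\mathbb R^3\setminus\{0\}$. Since $E$ has no zero inside the cylinder, $H$ is null-homotopic. This contradiction proves item i.

For item ii, let $E(y,r):=(1-r)E_0(y)+rE_1(y)$ and

$$Z:=\{(y,r)\in\mathbb R^3\times[0,1]:\pi(E(y,r))=0\}.$$

By the derivative bound, $Z$ is the graph of a continuous function over $k^\perp\times[0,1]$. Thus, $Z$ is closed and homeomorphic to $\mathbb R^2\times[0,1]$.

By (15), the zeros of $E$ form a compact subset of $Z$, and none of them has $r\in\{0,1\}$. Choose a solid cylinder $D\subseteq Z$ of the form $\text{disc}\times[0,1]$ that contains these zeros in its interior. On the two-sphere $\partial D$, the map $E$ takes values in the punctured plane $\ker\pi\setminus\{0\}$. Every map from a two-sphere to a punctured plane is null-homotopic. Hence, $E|_{\partial D}$ extends to a map $E':D\to\ker\pi\setminus\{0\}$.

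Set $N:=E'-E$ on $D$, and $N:=0$ on $Z\setminus D$ and on $\mathbb R^3\times\{0,1\}$. By the Tietze theorem, $N$ extends to a bounded continuous map $\mathbb R^3\times[0,1]\to\ker\pi$. The homotopy $E+N$ has no zero on $Z$ by construction. It has no zero outside $Z$ because $\pi(E+N)=\pi(E)\ne0$ there. $\square$

Next, we show that the equations are stably solvable at $x=0$ for all normalized scenarios. Let $\Sigma:=\{(w,c):\max\{\|w\|,\|c\|^{1/2}\}=1\}$.

**Lemma 5.** *There exist $R,\eta_0>0$ such that, for all $u\in\Sigma$ and all $C^1$ maps $N$ with $\|N\|_{C^1(B_R)}\le\eta_0$, the map $e(0,\cdot,u)+N$ has a zero in $B_R$.*

*Proof.* Choose $R$ such that $\|e(0,y,u)\|\ge1$ whenever $u\in\Sigma$ and $\|y\|\ge R/2$. Suppose that no $\eta_0$ works. By compactness of $\Sigma$, there are $u=(w,c)\in\Sigma$ and maps $N_j\to0$ in $C^1(B_R)$ such that $e(0,\cdot,u)+N_j$ has no zero in $B_R$. Let $\chi$ be a smooth cutoff function that equals one on $B_{R/2}$ and is supported in the interior of $B_R$. For large $j$, the maps

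$$E_j:=e(0,\cdot,u)+\chi N_j$$

are admissible. We distinguish two cases.

*Case $w\ne0$.* For $s\in[-1,1]$, let $t:=\sqrt{(1-s^2)/(1+s^2+s^4)}$. Let $\omega$ be one of the three solutions of

$$\bar\omega^3\,(st+i)=is-(1+s^2)t. \tag{16}$$

The choice of $t$ ensures that $|\omega|=1$. Define

$$\pi(r_1,r_2):=sr_1+2\operatorname{Re}(\bar\omega r_2),\qquad k:=(\omega(st-i),\ t).$$

The gradient of the quadratic form $\pi\circ q$ vanishes at $(\zeta,\tau)$ if and only if

$$s\zeta+\tau\omega+\bar\omega\bar\zeta=0\qquad\text{and}\qquad s\tau=\operatorname{Re}(\bar\omega\zeta).$$

By (16), both equations hold at $k$. Hence, $\pi\circ q$ is constant along $k$. The derivative of $\pi\circ e(x,\cdot,u)$ along $k$ is therefore the constant

$$\pi(A(x,w)k)=2\Big(x+st\,w_1+\operatorname{Re}\big(w_2\bar\omega^2(st+i)\big)+t\operatorname{Re}(w_3\bar\omega)\Big). \tag{17}$$

For $H(\cdot,\pm1)$, this constant equals $\pm2$ for every choice of $(s,\omega)$.

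For $x=0$ and $w\ne0$, we claim that (17) takes both signs as $(s,\omega)$ varies. Its sum over the three values of $\omega$ is $6st\,w_1$. If $w_1\ne0$, the choices $s=\pm1/2$ prove the claim. If $w_1=0$ and $w_2\ne0$, take $s=1$, so that $t=0$. If $w_1=w_2=0$, take $s=0$, so that $t=1$. In the last two situations, the three values sum to zero and are not all zero. This proves the claim.

For large $j$, Lemma 4.ii applied to a pair $(\pi,k)$ with a positive value gives $E_j\sim H(\cdot,1)$. Applied to $(\pi,-k)$ for a pair with a negative value, it gives $E_j\sim H(\cdot,-1)$. This contradicts Lemma 4.i.

*Case $w=0$.* Here $c\ne0$. We first show that $q(y)=c$ has finitely many solutions. Over the complex numbers, $q=0$ reads

$$\zeta\zeta'=\tau^2,\qquad2\tau\zeta=-\zeta'^2,\qquad2\tau\zeta'=-\zeta^2,$$

where $\zeta'$ replaces $\bar\zeta$. Multiplying the last two equations gives $4\tau^4=\tau^4$, so the only solution is zero. Thus, the system $q(y)=c$ has no solution at infinity, and its solution set is finite.

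The even map $q/\|q\|$ induces a map from the real projective plane to the two-sphere. The point $(-1,0)$ has the single preimage $\{\zeta=0\}$, which is regular. The induced map therefore has degree one modulo two. Hence, one of the finitely many preimages of $c/\|c\|$ has odd local degree. By homogeneity, $q-c$ has an isolated zero with odd Brouwer index. Such a zero survives all uniformly small perturbations, so $E_j$ has a zero for large $j$. This contradicts admissibility. $\square$

We are now ready to prove the theorem.

*Proof of Theorem 3.* Let $\bar Y:=B_{4R}$. Below, $C$ denotes constants that do not depend on $\tilde e$ or $\eta$, and $\eta$ is taken sufficiently small.

The map $(x,y,u)\mapsto(e,\partial_ye)\in\mathbb R^{12}$ vanishes at the origin. Its derivative there is $(x,y,w,c)\mapsto(-c,\ Dq(y)+A(x,w))$. This derivative is invertible: the first row of the matrix determines $y$, and the other two rows then determine $(x,w)$. Hence, $(\tilde e,\partial_y\tilde e)$ has a zero within distance $C\eta$ of the origin.

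We translate this zero to the origin, which moves $X$, $\bar Y$, and $U$ by at most $C\eta$. In the new coordinates,

$$\tilde e=e+N,\qquad\|N\|_{C^2}\le C\eta,\qquad N(0)=0,\qquad\partial_yN(0)=0 .$$

We show that $x=0$ is the only feasible decision. Set

$$\tilde c:=c-N(x,0,u),\qquad M(y):=N(x,y,u)-N(x,0,u),\qquad\rho:=\max\{|x|,\|w\|,\|\tilde c\|^{1/2}\}.$$

Then $\rho\le3$. Moreover, $\|c-\tilde c\|\le C\eta\|(x,u)\|$ implies $\|(x,u)\|\le C\rho$. Consequently,

$$\tilde e(x,y,u)=q(y)+A(x,w)y-\tilde c+M(y),$$

where

$$\|DM(y)\|\le C\eta(\|y\|+\rho),\qquad\|M(y)\|\le C\eta\|y\|(\|y\|+\rho). \tag{18}$$

First, let $x=0$ and $u\in U$. If $\rho=0$, then $y=0$ is a solution. Otherwise,

$$\rho^{-2}\tilde e(0,\rho y,u)=e\big(0,y,(w/\rho,\tilde c/\rho^2)\big)+\rho^{-2}M(\rho y).$$

The rescaled scenario belongs to $\Sigma$. By (18), the last term has $C^1(B_R)$-norm at most $C\eta\le\eta_0$. Lemma 5 thus yields a zero of $\tilde e(0,\cdot,u)$ of norm at most $3R$, which lies in $\bar Y$. Hence, $x=0$ is feasible.

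Second, let $x\ne0$. By Brouwer's theorem, the equation $c=(x^2,0)+N(x,0,(0,c))$ has a solution with $\|c\|\le3/2$. The scenario $u=(0,c)$ belongs to $U$ and satisfies $\tilde c=(x^2,0)$ and $\rho=|x|$. Therefore, $\tilde e(x,y,u)=H(y,x)+M(y)$. By (15) and (18), this is non-zero for all $y\in\bar Y$. Hence, $x$ is infeasible. $\square$

## 7. CONCLUSION

For robust bilevel problems with continuous data on compact sets and an inequality-constrained follower, a perturbation by two random scalars replaces convexity, constraint qualifications, and complete recourse. It gives a dimension-free error bound with optimal exponents. It also lets a CCG algorithm with inexact subproblems solve the perturbed instance with exact feasibility. With three equality constraints in the second stage, finite accuracy cannot guarantee exact feasibility on an open set of instances.

Our results do not cover coupling constraints or several followers. It also remains open whether the phenomenon of Theorem 3 can occur with one or two equations.
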